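# Multi-Player Bandits Against Adaptive Adversaries: Randomness Shared by $\Theta(\log m/\log\log m)$ Players Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the non-stochastic multi-player bandit problem, players who randomize independently suffer linear regret against an adaptive adversary. We ask how widely randomness must be shared to prevent this. Suppose that each random source is seen by at most $r$ of the $m$ players. We show that the smallest $r$ allowing sublinear regret is $\Theta(\log m/\log\log m)$. With $r=(1+o(1))\log m/\log\log m$, the players achieve $\tilde O(\sqrt T)$ regret if collisions are announced, and sublinear regret if they are not. With $r\le \log m/(4\log\log m)$ and $m$ large, the regret is linear, even with full feedback and free communication between rounds.

## 1 Introduction

In the adversarial bandit problem with multiple plays, one agent selects $m$ out of $K$ arms in each of $T$ rounds and competes with the best fixed set of $m$ arms. The standard solution maintains a vector of inclusion probabilities and rounds it to a random set in every round (Audibert et al., 2014). In the multi-player version the $m$ arms are selected by $m$ separate players, and players who select the same arm incur the maximal loss. The rounding must then be carried out jointly, by players who cannot talk to each other.

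Against an oblivious adversary private randomness is enough. Alatur et al. (2020) obtained regret of order $T^{2/3}$ when collisions are announced. Bubeck, Li, Peres and Sellke (2020), henceforth BLPS, obtained $\tilde O(\sqrt T)$ for two players in that model, and $\tilde O(T^{1-1/(2m)})$ when collisions are not announced. Gan (2026) recently reached $\tilde O(\sqrt T)$ in the latter model for every $m$. Against an adaptive adversary the picture changes: BLPS show that two players without shared randomness have linear regret on three arms.

Two players either share their randomness or do not. For a larger team there is a whole scale in between, since randomness may be shared by pairs, by triples, and so on. Where on this scale does the lower bound of BLPS stop being true? One might guess that pairs suffice, because a collision involves only two players. One might equally guess that some source must reach a large part of the team, because when $K=m+1$ the players have to leave exactly one arm empty, and that arm has to be unpredictable.

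We show that both guesses are wrong. The answer is of order $\log m/\log\log m$, for every $K>m$ and with or without collision information. No bounded group size works for all teams, yet groups of ten suffice for more than nine million players.

The closest earlier model is that of Brice, Henzinger and Thejaswini (2026), who study one-shot games between an opponent and a team whose dice are each visible to a few members. They give normal forms for optimal strategies and complexity bounds. Partially shared randomness also appears in communication complexity (Gavinsky et al., 2013) and in the study of correlations in networks (Rosset et al., 2018). To our knowledge it has not been considered in regret minimization, and the rounding problem of Section 2.2 is new.

## 2 Model and main results

There are $m\ge2$ labeled players and $K>m$ arms. In round $t$ the adversary picks $\ell_t\in[0,1]^K$ and player $j$ picks an arm $A_{j,t}$. She pays and observes $\hat\ell_{j,t}$, which equals $\ell_t(A_{j,t})$ if she is alone on her arm and $1$ otherwise. With *collision information* she is also told whether she was alone. As in BLPS, the regret is
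$$
R_T=\max_{S\subset[K],\,|S|=m}\ \mathbb E\sum_{t=1}^T\Big(\sum_{j=1}^m\hat\ell_{j,t}-\sum_{a\in S}\ell_t(a)\Big).
$$
We write $\Delta_n=\{x\in[0,1]^K:\sum_a x(a)=n\}$ and $x(P)=\sum_{a\in P}x(a)$. Inequalities between vectors are coordinatewise, and logarithms are natural.

### 2.1 Sources of randomness

In the model of *width $r$*, each nonempty set $C$ of at most $r$ players has its own source. At the start of round $t$ it produces an independent uniform variable $\omega_{C,t}\in[0,1]$, seen only by the members of $C$. A player's action is a function of the variables she has seen and of her past feedback. Width $1$ and width $m$ are the non-shared and shared models of BLPS.

An *adaptive* adversary knows the strategies and everything that happened before round $t$, including past values of the sources. It does not see the values of round $t$. This is the adversary used in the lower bound proof of BLPS.

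### 2.2 A one-round problem

A *placement* of $n$ players with width $r$ consists of finitely many independent random sources, each read by at most $r$ players, and of an arm for each player. A player's arm is a function of the sources she reads, and the $n$ arms are almost surely distinct. Width $0$ means deterministic. Unoccupied arms are called *holes*, and the *occupation vector* is $x(a)=\mathbb P(a\text{ is occupied})$.

Define $N_0=0$ and $N_r=r(N_{r-1}+1)$. For $r\ge1$ one has $N_r=\lfloor e\,r!\rfloor-1$, giving the sequence $1,4,15,64,325,\dots$

**Theorem 1.**

1. *If $n\le N_r$, every $x\in\Delta_n$ is the occupation vector of a placement of width $r$.*
2. *If a placement of $m$ players on $m+1$ arms has width $r\ge1$ and its hole is uniformly distributed, then $m+1\le\big(2^{11}r^3\log(m+1)\big)^r$.*

The proof is in Section 3. To illustrate the construction, take four players, five arms and $r=2$. Players 1 and 2 share a source which puts player 1 on arm 1 or 2 and designates the other as a spare for player 2. Players 4 and 3 do the same with arms 4 and 5. A third source, shared by players 2 and 3, sends at most one of these two to arm 3, and whoever is not sent takes her spare. Any law of the hole can be obtained in this way.

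Part 2 has to deal with three difficulties.

1. For $r\ge2$ any two players share a source, so no two actions need be independent.
2. The set of possible holes is no obstruction. Give each player a home arm, let every pair toss a coin, and send a player to the extra arm if she wins all her tosses. This has width $2$, and every arm can be the hole.
3. It can happen that no player knows where the hole is.

The key observation is that when resampling one source fills a hole, the readers of that source can certify the hole by themselves.

### 2.3 With collision information

**Theorem 2.** *Assume collision information, width $r$, and $m\le N_{r-1}+1$. For $T\ge2$ there is a strategy with $R_T=O(mK^2\sqrt T\log T)$ against every adaptive adversary.*

The dependence on $T$ is optimal up to the logarithm, already for a centralized agent. The strategy, analyzed in Section 4, has three ingredients.

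1. The first $m-1$ players redraw their arms in every round from a placement of width $r-1$.
2. The last player reads all their sources. By choosing among the arms they leave free, she can move the team's occupation vector throughout a small neighborhood.
3. She runs mirror descent on her own observations and periodically announces a new placement through collisions.

The division into slow and fast players comes from BLPS, and a coordinator who signals through collisions appears in Alatur et al. (2020) and Gan (2026). An adaptive adversary would exploit players who stay on their arms, so here only the *law* of the slow players changes slowly.

### 2.4 Without collision information

**Theorem 3.** *Let $r\ge2$, and suppose every $x\in\Delta_m$ is the occupation vector of a placement of width $r$, as happens when $m\le N_r$. Without collision information, there is a strategy with $R_T=O_{m,K}\big(T^{1-\frac1{m+5}}\big)$ against every adaptive adversary.*

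This strategy, given in Section 5, uses no signaling. We make no claim of computational efficiency for either strategy.

### 2.5 Narrow sources

**Proposition 1.** *Suppose some $x^*\in\Delta_m$ is not the occupation vector of a placement of width $r$. Then there is $\delta>0$, independent of $T$, such that every strategy of width $r$ has $R_T\ge\delta T$ against some adaptive adversary. This holds even if the entire past is revealed to all players after each round.*

**Proof.** Let $\mathcal L$ be the set of laws on $[K]^m$ that can be generated with width $r$, collisions allowed. We first show that $\mathcal L$ is compact, by the argument of Rosset et al. (2018).

The joint law of the actions is the mean of its conditional laws given any one source. By Carathéodory's theorem it is a mixture of at most $K^m$ of them. Treating the sources one at a time, we may assume that each takes at most $K^m$ values. There are then finitely many choices for the players' functions, so $\mathcal L$ is a finite union of continuous images of a product of simplices.

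For $\mu\in\mathcal L$, let $x_\mu(a)$ be the probability that exactly one player is on $a$, and put
$$
\delta(\mu)=\sum_a\big(x^*(a)-x_\mu(a)\big)_+ .
$$
If $\delta(\mu)=0$ then $\sum_a x_\mu(a)\ge m$. This forces $\mu$ to be collision-free with $x_\mu=x^*$, which is excluded. Hence $\delta:=\min_{\mathcal L}\delta(\mu)>0$.

Given the past, the actions of round $t$ have a law $\mu_t\in\mathcal L$. The adversary sets $\ell_t(a)=0$ if $x_{\mu_t}(a)<x^*(a)$, and $\ell_t(a)=1$ otherwise. The conditional expected loss of the team is
$$
m-x_{\mu_t}\cdot(\mathbf 1-\ell_t)=x^*\cdot\ell_t+\delta(\mu_t).
$$
Sum over $t$, and use that $x^*$ is a mixture of indicators of $m$-sets. ∎

Take $x^*$ equal to $m/(m+1)$ on $m+1$ arms and to $0$ elsewhere. Part 2 of Theorem 1 then gives the following.

**Theorem 4.** *If $m+1>\big(2^{11}r^3\log(m+1)\big)^r$, then for every $K>m$ the minimax regret at width $r$ against adaptive adversaries is linear in $T$.*

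For $r\le\log m/(4\log\log m)$ and $m$ large, we have $2^{11}r^3\log(m+1)\le(\log m)^4$, so Theorem 4 applies. Since $N_{r-1}+1\ge(r-1)!$, Theorem 2 applies with $r=(1+o(1))\log m/\log\log m$. This proves the claims of the abstract.

For $r\ge2$, Theorem 3 and Proposition 1 also give an exact criterion. Sublinear regret is possible if and only if every point of $\Delta_m$ is an occupation vector, and this does not depend on the feedback model.

**Remark.** Suppose collisions are invisible, meaning that a colliding player pays $1$ but observes the true loss of her arm. For fixed past losses, $A_{j,t}$ then depends only on the sources read by $j$, so the *unconditional* law of the actions lies in $\mathcal L$. Using this law in the proof above produces a deterministic loss sequence. The strategy of Theorem 3 uses only collision-free observations and is unaffected. In this model the same threshold therefore holds for *oblivious* adversaries.

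### 2.6 Open problems

1. The constant in front of $\log m/\log\log m$ lies between $1/4$ and $1$. What is it? Can five players manage with pairwise sources?
2. The constant $\delta$ comes from compactness. How does it depend on $m$ and $r$?
3. When collisions are visible, does Theorem 4 hold for an adversary that sees past actions but not past values of the sources?

## 3 Proof of Theorem 1

Section 3.1 proves part 1, and Sections 3.2 to 3.4 prove part 2.

### 3.1 Placements with a spare arm

The induction carries along a spare arm, which an outside player will use with probability $y$. We first treat the case of a single source.

**Lemma 1.** *Let $g\ge1$ be an integer, $y\in[0,1]$, and $w\in[0,1]^I$ with $w(I)=g+y$. There is a random $g$-subset $G$ of $I$ and, if $y>0$, a random element $\tau\in I\setminus G$, such that*
$$
\mathbb P(i\in G)+y\,\mathbb P(\tau=i)=w(i)\qquad\text{for all }i\in I.
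$$

**Proof.** By the Birkhoff–von Neumann theorem, a nonnegative matrix with row sums $1$ and column sums at most $1$ is the matrix of marginals of a random injection from rows to columns. If $y=0$, apply this to $g$ rows equal to $w/g$.

Let $y>0$. We claim there is a probability vector $u$ with $yu\le w$ and $(1-y)u\le 1-w$. Let $U=\{i:w(i)>y\}$.

- If $|U|\le g$, then $w(I\setminus U)\ge y$. Take $u$ proportional to $w$ on $I\setminus U$ and zero on $U$. On $I\setminus U$ we have $yu\le w$ and $(1-y)u\le1-y\le1-w$.
- If $|U|\ge g+1$, then $\sum_{i\in U}(1-w(i))\ge1-y>0$. Take $u$ proportional to $1-w$ on $U$ and zero elsewhere. On $U$ we have $(1-y)u\le1-w$ and $yu\le y\le w$.

Now use $g$ rows equal to $(w-yu)/g$ and one row equal to $u$. The column sums are $w+(1-y)u\le1$. Let $G$ be the image of the first $g$ rows and $\tau$ the image of the last. ∎

**Lemma 2.** *Let $0\le n\le N_s$, $y\in[0,1]$, and $x\in[0,1]^P$ with $x(P)=n+y$. There is a placement of $n$ players on $P$ with width $s$ and, if $y>0$, a random hole $\sigma$, such that*
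$$
\mathbb P(a\text{ is occupied})+y\,\mathbb P(\sigma=a)=x(a)\qquad\text{for all }a\in P. \tag{1}
$$
*The hole $\sigma$ is a function of the sources and of one further independent variable.*

**Proof.** If $n=0$, it suffices to draw $\sigma$ from $x/y$ when $y>0$. This covers $s=0$, and we proceed by induction on $s$.

Let $n\ge1$. Split the players into $g\le s$ groups, where group $i$ has one leader and $n_i\le N_{s-1}$ followers. Choose disjoint pools $P_1,\dots,P_g\subset P$ with
$$
y_i:=x(P_i)-n_i\in(0,1].
$$
To do so, fill each pool in turn until its mass exceeds $n_i$. Each pool uses mass at most $n_i+1$, and $\sum_i(n_i+1)=n$, so enough mass always remains. Let $P_0$ be the set of remaining arms.

By induction, place the followers of group $i$ on $P_i$ with width $s-1$, with a spare hole $\sigma_i$ for the parameter $y_i$. Do this independently for the different groups. Let leader $i$ read all the variables used for her group. Each of them now has at most $s$ readers, and she knows $\sigma_i$.

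Let $I$ consist of the arms $a\in P_0$, with weights $x(a)$, and of $g$ tokens, with weights $y_1,\dots,y_g$. The total weight is $g+y$. A new source, read by the $g$ leaders, draws $G$ and $\tau$ as in Lemma 1. If token $i$ is in $G$, leader $i$ plays $\sigma_i$. The other leaders are as numerous as the arms of $G\cap P_0$, and take these arms in a fixed order.

If $y>0$, set $\sigma=\tau$ when $\tau\in P_0$, and $\sigma=\sigma_i$ when $\tau$ is token $i$. The actions are distinct and $\sigma$ is a hole.

For $a\in P_0$, equation (1) is Lemma 1. For $a\in P_i$, by independence its left side equals
$$
\mathbb P(\text{a follower plays }a)+\big(\mathbb P(i\in G)+y\,\mathbb P(\tau=i)\big)\,\mathbb P(\sigma_i=a).
$$
The bracket equals $y_i$, so the sum is $x(a)$ by induction. ∎

Part 1 of Theorem 1 is the case $y=0$.

### 3.2 Events with few common coordinates

Let $\pi$ be a product measure on a finite product space and $\nu$ another probability measure on it. Let $W$ be a random set containing each coordinate with probability at most $q$, and write $\nu_W,\pi_W$ for the marginals on $W$. Shearer's inequality states that
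$$
\mathbb E\,\mathrm{KL}(\nu_W\|\pi_W)\le q\,\mathrm{KL}(\nu\|\pi). \tag{2}
$$
To see this, expand both divergences by the chain rule in a fixed order. By convexity, the term of each coordinate of $W$ in $\mathrm{KL}(\nu_W\|\pi_W)$ is at most its term in $\mathrm{KL}(\nu\|\pi)$.

Gavinsky et al. (2015) use Shearer's inequality to bound from above the probability that many weakly overlapping events occur together. We need a bound in the other direction, and its linear dependence on $d$ will be essential.

**Lemma 3.** *Let $F_1,\dots,F_n$ be events with $\pi(F_i)\ge\kappa$, where $0<\kappa\le1$. Suppose $F_i$ depends only on a set $V_i$ of coordinates, and each coordinate belongs to at most $r$ of the $V_i$. If no point lies in more than $d\ge1$ of the events, then $n\le64\,rd\log(4/\kappa)$.*

**Proof.** Put $\Lambda=\log(4/\kappa)$ and $k=2d$, and suppose $n>32rk\Lambda$. For a set $I$ of indices write $F_I=\bigcap_{i\in I}F_i$ and $V_I=\bigcup_{i\in I}V_i$.

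Start from $I=\emptyset$ and examine $k$ independent uniform candidates in turn. Add a candidate $i$ to $I$ if $i\notin I$ and $\pi(F_I\cap F_i)\ge\frac\kappa4\pi(F_I)$. Throughout the process $\pi(F_I)\ge e^{-k\Lambda}>0$, so $|I|\le d$. We show that each candidate is added with probability greater than $1/2$. This gives $\mathbb E|I|>d$ at the end, a contradiction.

Consider one step, with current set $I$ and independent candidate $i$. Set
$$
\mu=\pi(\cdot\mid F_I),\qquad \nu=\pi(\cdot\mid F_i),\qquad W=V_I\cap V_i .
$$
Given $I$, a coordinate lies in $W$ with probability at most $r/n$. Given $i$, it does so with probability at most $rk/n$, because $I$ consists of earlier candidates. By (2),
$$
\mathbb E\,\mathrm{KL}(\mu_W\|\pi_W)\le\frac{rk}{n}\Lambda,\qquad
\mathbb E\,\mathrm{KL}(\nu_W\|\pi_W)\le\frac{rk}{n}\log\frac1\kappa .
$$
By Markov's inequality, the probability that $i\in I$ or that one of these divergences exceeds $1/8$ is at most
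$$
\frac kn+\frac{8rk}{n}\Big(\Lambda+\log\frac1\kappa\Big)\le\frac{16rk\Lambda}{n}<\frac12 .
$$

Outside this event, Pinsker's inequality puts both $\mu_W$ and $\nu_W$ within total variation $1/4$ of $\pi_W$. Their densities $\varphi,\psi$ with respect to $\pi_W$ then satisfy $\mathbb E_\pi\min(\varphi,\psi)\ge1/2$, and hence $\mathbb E_\pi[\varphi\psi]\ge1/4$. The events $F_I$ and $F_i$ are independent given the coordinates in $W$, so
$$
\pi(F_I\cap F_i)=\pi(F_I)\,\pi(F_i)\,\mathbb E_\pi[\varphi\psi]\ge\frac\kappa4\,\pi(F_I).
$$
Thus $i$ is added. ∎

### 3.3 Removing one reader from every source

Fix $r\ge1$ and $K\ge3$, and put $\kappa=K^{-(r+5)}$ and $\Lambda=\log(4/\kappa)$. We lower the width by deleting a few players. As in the sunflower lemma of Erdős and Rado (1960), they are obtained from a maximal disjoint family.

**Lemma 4.** *Consider a placement on $K$ arms with $d\ge1$ holes and width $s$, where $1\le s\le r$. There is a set $X$ of at most $64rd\Lambda$ arms, and a placement of width $s-1$ on the same arms, such that:*

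1. *the new placement has between $d$ and $d+r|X|$ holes;*
2. *for every $b\notin X$, the probability that $b$ is a hole changes by at most $K^{-2}$.*

**Proof.** Merging sources with the same readers, write $\omega=(\omega_C)$, where $C$ ranges over the nonempty sets of at most $s$ players. There are at most $K^r$ such sets. As in Proposition 1, we may assume that each source takes finitely many values, all with positive probability. The actions are then distinct for *every* $\omega$.

Let $\omega'$ be an independent copy of $\omega$, and let $\omega^{C}$ be $\omega$ with $\omega_C$ replaced by $\omega'_C$. Let $h_b(\omega)$ be the indicator that $b$ is a hole. Define
$$
F_{b,C}=\{\text{no player of $C$ plays $b$ at $\omega$, and some player of $C$ plays $b$ at $\omega^C$}\}.
$$
Players outside $C$ act identically at $\omega$ and $\omega^C$. On $F_{b,C}$ none of them plays $b$, since this would be a collision at $\omega^C$. Therefore
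$$
F_{b,C}=\{h_b(\omega)=1,\ h_b(\omega^C)=0\},\qquad
\mathbb P(F_{b,C})=\tfrac12\,\mathbb E\big(h_b(\omega)-h_b(\omega^C)\big)^2. \tag{3}
$$
On the other hand, by its definition, $F_{b,C}$ depends only on the coordinates $(\omega_{C'},\omega'_{C'})$ with $C'\cap C\ne\emptyset$.

Take a maximal family $(b_1,C_1),\dots,(b_n,C_n)$ such that the $b_i$ are distinct, the $C_i$ are pairwise disjoint, and $\mathbb P(F_{b_i,C_i})\ge\kappa$. A set $C'$ meets at most $r$ of the $C_i$. By (3), at most $d$ of the events occur together. Lemma 3 gives $n\le64rd\Lambda$.

Let $X=\{b_1,\dots,b_n\}$ and $Q=\bigcup_iC_i$, so that $|Q|\le r|X|$. By maximality, $\mathbb P(F_{b,C})<\kappa$ whenever $b\notin X$ and $C\cap Q=\emptyset$.

Let $Z$ be the collection of sources with no reader in $Q$. The Efron–Stein inequality states that $\mathrm{Var}(f)\le\frac12\sum_C\mathbb E(f(\omega)-f(\omega^C))^2$. Apply it to $f=\mathbb E[h_b\mid Z]$, and use Jensen's inequality and (3). This gives
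$$
\sum_{b\notin X}\mathrm{Var}\big(\mathbb E[h_b\mid Z]\big)\le\sum_{b\notin X}\ \sum_{C:\,C\cap Q=\emptyset}\mathbb P(F_{b,C})\le K^{r+1}\kappa=K^{-4}.
$$
Hence some value of $Z$ satisfies $\big|\mathbb E[h_b\mid Z]-\mathbb E h_b\big|\le K^{-2}$ for all $b\notin X$.

Fix that value. Every source that is still random has a reader in $Q$, so deleting the players of $Q$ leaves a placement of width $s-1$ with $d+|Q|$ holes. Deletion can only create holes. Thus, for $b\notin X$, the probability of being a hole *decreases* by at most $K^{-2}$. This one-sided bound is the meaning of item 2, and it is all that we use. ∎

### 3.4 Proof of part 2

Let $K=m+1$. We may assume $r<K$, as the bound is trivial otherwise. Starting from the given placement, apply Lemma 4 $r$ times. Let $X_k$ be the exceptional set of step $k$ and $d_k$ the number of holes after that step, with $d_0=1$.

The last placement is deterministic. In it, an arm outside $\bigcup_kX_k$ is a hole with probability at least $1/K-r/K^2>0$, so it is a hole. Writing $D_k=d_k+\sum_{i\le k}|X_i|$, we obtain $K\le D_r$. Moreover $D_0=1$ and
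$$
D_k\le D_{k-1}+(r+1)|X_k|\le\big(1+64r(r+1)\Lambda\big)D_{k-1}\le129\,r^2\Lambda\,D_{k-1}.
$$
Since $\Lambda\le(r+7)\log K\le8r\log K$, we conclude that $K\le(2^{11}r^3\log K)^r$. ∎

## 4 Proof of Theorem 2

Call player $m$ the leader and the others followers. For $x\in\Delta_m$ let $v_x(a)=\min(x(a),1-x(a))$.

### 4.1 Steering with one player

**Lemma 5.** *For every $x\in\Delta_m$ there is $z\in\Delta_{m-1}$ with $z\le x-\frac{v_x}{2K}$ and the following property. Let $O$ be any random set of $m-1$ arms with inclusion probabilities $z$, and let $x'\in\Delta_m$ satisfy $|x'-x|\le\frac{v_x}{2K}$. Then a player who sees $O$ can choose a random arm $B\notin O$ whose law is $x'-z$.*

**Proof.** Order the arms so that $x(1)\le\dots\le x(K)$. The vector $w=x-\frac{v_x}{2K}$ is nonnegative and has mass at least $m-\frac14$. Remove mass from its coordinates in increasing order of index until mass $m-1$ remains, and call the result $z$. For some $k$ we have $z(a)=0$ for $a<k$ and $z(a)=w(a)$ for $a>k$.

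Then $u=x'-z$ is a probability vector, and we claim that
$$
z(b)+\sum_{a\ge b}u(a)\le1\qquad\text{for all }b. \tag{4}
$$
This is clear for $b<k$. If $a>b\ge k$, then $u(a)\le v_x(a)/K\le(1-x(b))/K$. So for $b\ge k$ the left side of (4) is
$$
x'(b)+\sum_{a>b}u(a)\le x(b)+\Big(\frac1{2K}+\frac{K-1}{K}\Big)(1-x(b))\le1 .
$$

The player scans $b=K,\dots,1$. Suppose each $a>b$ has been selected with probability $u(a)$. By (4), the event that $b\notin O$ and nothing has yet been selected has probability at least $u(b)$. On this event she selects $b$ with the conditional probability that makes $\mathbb P(B=b)=u(b)$. As $u$ has mass $1$, some arm is almost surely selected. ∎

### 4.2 Mirror descent with a barrier

We recall the local-norm analysis of Abernethy et al. (2008), in the form needed here. Let $x_1=\frac mK\mathbf 1$ and $\mathcal X=(1-\frac1T)\Delta_m+\frac1Tx_1$. On $\mathcal X$ one has $v_x\ge1/(KT)$. Let $D$ be the Bregman divergence of
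$$
\Psi(x)=-\sum_a\log\big(x(a)(1-x(a))\big),
$$
and put $\|h\|_x^2=\sum_ah(a)^2/v_x(a)^2$ and $\|g\|_{x,*}^2=\sum_ag(a)^2v_x(a)^2$.

**Lemma 6.** *Let $x\in\mathcal X$ and $4\eta\|g\|_{x,*}<1$, and let $x^+$ minimize $\eta\,g\cdot y+D(y,x)$ over $y\in\mathcal X$. Then $\|x^+-x\|_x\le4\eta\|g\|_{x,*}$, and for every $p\in\mathcal X$,*
$$
g\cdot(x-p)\le\frac{D(p,x)-D(p,x^+)}{\eta}+4\eta\|g\|_{x,*}^2 .
$$

**Proof.** Since $s-\log(1+s)\ge s^2/4$ on $(-1,1]$, we have $D(y,x)\ge\frac14\|y-x\|_x^2$ whenever $\|y-x\|_x\le1$.

The convex function $y\mapsto\eta\,g\cdot(y-x)+D(y,x)$ is nonpositive on the segment $[x,x^+]$. So every $y$ on this segment with $\|y-x\|_x\le1$ satisfies $\|y-x\|_x\le4\eta\|g\|_{x,*}<1$. By continuity the bound extends to $x^+$.

First-order optimality gives $\eta\,g\cdot(x^+-p)\le D(p,x)-D(p,x^+)$. It remains to add $g\cdot(x-x^+)\le4\eta\|g\|_{x,*}^2$. ∎

### 4.3 The algorithm

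We may assume $T\ge K^2$, since otherwise $R_T\le mT\le mK\sqrt T$. Set $n=\lceil m\sqrt T/K\rceil$ and $\eta=1/(512K^2n)$.

The players fix in advance a set of *anchors* in $\mathcal X$ such that every point of $\mathcal X$ is within $1/(8K^2T)$ of an anchor in sup norm. Taking one point from each grid cell that meets $\mathcal X$, an anchor can be described by $O(K\log T)$ bits.

For each anchor they fix the vector $z$ of Lemma 5, and a placement of the followers with occupation vector $z$ and width $r-1$. It exists by Theorem 1, because $m-1\le N_{r-1}$. A source of this placement with readers $C$ is generated from $\omega_{C\cup\{m\},t}$. The leader therefore knows the followers' arms before she moves.

The leader maintains a point $x_t\in\mathcal X$, starting at $x_1$. Play alternates between two stages.

1. **Signaling.** The leader sends the followers an anchor $\bar x$ nearest to her point. Follower $j$ sits on arm $j$. The leader sends $j$ the bit $1$ by playing arm $j$, and the bit $0$ by playing arm $m$. This takes a fixed number $O(mK\log T)$ of rounds, during which $x_t$ does not change.
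2. **Learning, for $n$ rounds.** The followers use the placement attached to $\bar x$, with fresh randomness in each round. By Lemma 5 the leader plays a free arm $B_t$ with law $u_t=x_t-z$. She then updates $x_t$ as in Lemma 6, using
$$
g_t(a)=\frac{\ell_t(a)\,\mathbf 1\{B_t=a\}}{u_t(a)}.
$$

### 4.4 Proof

We first check that Lemma 5 applies, by showing that throughout a learning stage
$$
|x_t-\bar x|\le\frac{v_{\bar x}}{4K}. \tag{5}
$$
At the start of the stage $|x_t-\bar x|\le v_{\bar x}/(8K)$. While (5) holds, we have $u_t\ge v_{\bar x}/(4K)$ and $v_{x_t}\le2v_{\bar x}$. Hence $v_{x_t}\le8Ku_t$ and $\|g_t\|_{x_t,*}\le8K$. Lemma 6 then gives
$$
|x_{t+1}-x_t|\le32K\eta\,v_{x_t}\le\frac{v_{\bar x}}{8Kn},
$$
so (5) persists for $n$ rounds.

In a learning round there is no collision and the occupation vector is $x_t$. The adversary chooses $\ell_t$ without seeing the current sources. Conditionally on the past and on $\ell_t$, the team's expected loss is therefore $x_t\cdot\ell_t$, the mean of $g_t$ is $\ell_t$, and
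$$
\mathbb E\|g_t\|_{x_t,*}^2\le\sum_a\frac{v_{x_t}(a)^2}{u_t(a)}\le8Km .
$$

Fix an $m$-set $S$ and put $p=(1-\frac1T)\mathbf 1_S+\frac1Tx_1$. As $\nabla\Psi(x_1)$ is a multiple of $\mathbf 1$, we have $D(p,x_1)=\Psi(p)-\Psi(x_1)\le2K\log T$. Summing Lemma 6, the regret against $S$ in the learning rounds is at most
$$
\frac{2K\log T}{\eta}+32\eta KmT+m .
$$
There are at most $T/n+1$ signaling stages, each costing $O(m^2K\log T)$. With our choice of $n$ and $\eta$, the total is $O(mK^2\sqrt T\log T)$. ∎

## 5 Proof of Theorem 3

Each player estimates all the cumulative losses by herself. The estimates are then rounded so that the players usually agree. Set
$$
\alpha=T^{-1/(m+5)},\qquad \eta=\frac1{\alpha T},\qquad G=\alpha^2T .
$$
Each source is split into two independent parts, one for exploration and one for placements.

### 5.1 Exploration by promises

In each round, each pair of players uses its source to issue a single *promise* with probability $\alpha$. The promise has the form "$k$ leaves arm $a$ to $j$", with the direction and the arm chosen uniformly.

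Player $j$ *explores* $a$ if all the other players leave $a$ to her. This has probability $p=(\alpha/2K)^{m-1}$. In that case she has made no promise herself, and she plays $a$. Any other player involved in a promise plays an arm that she has not promised away, which is possible because $m-1<K$. An exploring player is thus always alone on her arm.

Let $L_t=\sum_{s\le t}\ell_s$, and let player $j$ compute
$$
\tilde L^j_t(a)=\frac1p\sum_{s\le t}\ell_s(a)\,\mathbf 1\{j\text{ explores }a\text{ in round }s\}.
$$
The error $\tilde L^j_t(a)-L_t(a)$ is a martingale whose increments have second moment at most $1/p$. By Doob's $L^2$ inequality, $M=\max_{j,a,t}|\tilde L_t^j(a)-L_t(a)|$ satisfies
$$
\mathbb EM\le2\sqrt{mKT/p}.
$$

### 5.2 Agreeing on a placement

Rounding to a shifted grid is a familiar way to make nearby estimates coincide (Saks and Zhou, 1999). Here the shift is deterministic, and it moves too fast for the adversary to follow. Let $\Pi$ be the Euclidean projection onto $\Delta_m$, and put
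$$
Y_t^j(a)=G\Big\lfloor\frac{\tilde L^j_t(a)+t}{G}\Big\rfloor .
$$
In round $t+1$, a player $j$ who is involved in no promise plays her part of a placement with occupation vector $\Pi(-\eta Y_t^j)$. One placement is fixed in advance for each of the countably many possible vectors.

Define $Y_t$ in the same way from the true losses $L_t$. Call round $t+1$ *good* if $Y_t^j=Y_t$ for all $j$.

**Lemma 7.** *At most $K(2M+1)(2T/G+2)$ rounds are not good.*

**Proof.** If round $t+1$ is not good, then for some $a$ the number $L_t(a)+t$ is within $M$ of its nearest multiple of $G$. This number stays in $[0,2T]$, so at most $2T/G+2$ multiples are relevant. It grows by at least $1$ per round, so each multiple accounts for at most $2M+1$ rounds. ∎

### 5.3 Proof

Let $\bar x_{t+1}=\Pi(-\eta L_t)$. This is follow-the-regularized-leader on $\Delta_m$ with regularizer $\|x\|_2^2/(2\eta)$. On every loss sequence its regret is at most $m/(2\eta)+\eta KT$ (Shalev-Shwartz, 2012, Chapter 2).

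The map $\Pi$ is $1$-Lipschitz and is unchanged by adding a multiple of $\mathbf 1$ to its argument. Hence $\|\Pi(-\eta Y_t)-\bar x_{t+1}\|_2\le\eta G\sqrt K$.

Whether a round is good is determined by the past. In a good round all players follow the same placement, unless a promise is issued, which happens independently with probability at most $m^2\alpha$. The conditional expected loss in a good round $t$ is therefore at most $\bar x_t\cdot\ell_t+\eta GK+m^3\alpha$. Any other round costs at most $m$. By Lemma 7,
$$
R_T\le\frac m{2\eta}+\eta KT+\eta GKT+m^3\alpha T+mK\,(2\,\mathbb EM+1)\Big(\frac{2T}G+2\Big).
$$
The first four terms are $O_{m,K}(\alpha T)$. The last is $O_{m,K}\big(\sqrt T\,\alpha^{-(m+3)/2}\big)$, which is also $O_{m,K}(\alpha T)$ by the choice of $\alpha$. ∎
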